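# The Price of Hyperparameter Tuning for Regularized System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized cross validation (GCV) is called asymptotically optimal because its hyperparameter converges to the one an oracle would choose. We study instead the mean squared error (MSE) of the tuned model, at the order at which regularization differs from least squares and locally uniformly in the nonzero true system. We assume a finite impulse response model of order $n\ge3$, white Gaussian noise, a persistently exciting input, and a kernel with a free scale and a compact set of positive definite shapes. For every such kernel family, GCV is asymptotically inadmissible: another estimator is strictly better for every nonzero system. In contrast, empirical Bayes is asymptotically admissible once its log-determinant term is multiplied by $1-2/n$. No estimator matches the oracle. The largest attainable fraction of the oracle's gain is the best constant in a Hardy inequality and is at most $(1-2/n)^2$. For smooth, identifiable families with growing effective rank, we evaluate the lost fraction to first order as an explicit log-determinant integral.

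*Keywords:* Regularized system identification, Generalized cross validation, Empirical Bayes, Admissibility, Hardy inequality, Asymptotic analysis

## 1. INTRODUCTION

Kernel-based regularization has become a standard way to estimate impulse responses (Pillonetto and De Nicolao, 2010; Chen et al., 2012; Pillonetto et al., 2014). The user chooses a family of kernels and then tunes its hyperparameter from the data. The usual tuning rules are empirical Bayes (EB), Stein's unbiased risk estimator (SURE), and generalized cross validation (GCV) (Golub et al., 1979). Which of them to prefer has been much debated (Pillonetto and Chiuso, 2015).

The asymptotic theory appears to favor the last two. Mu et al. (2018a,b) showed that the SURE and GCV hyperparameters converge to the minimizer of the mean squared error (MSE), whereas the EB hyperparameter in general does not. That MSE, however, belongs to a *fixed* hyperparameter. Tuning adds an error of the same order as the whole benefit of regularization.

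Ju et al. (2025) computed this error for EB, SURE and GCV, and showed that tuned estimators can be worse than least squares (LS). Ju et al. (2026) and Chen and Zheng (2026) used the same criterion to construct further estimators. Tibshirani and Rosset (2019) studied the effect under the name excess optimism. These works evaluate particular estimators and do not determine what is attainable. Oracle inequalities (Kneip, 1994; Bellec and Yang, 2020) do not determine it either, since in this regime their remainders exceed the oracle's entire gain over LS.

In this paper, we compare the tuned estimators with *all* estimators. We consider Gaussian finite impulse response (FIR) models of order $n\ge3$, and kernels with a free scale and a compact set of positive definite shapes. There are three results.

1. The largest fraction of the oracle's gain that can be recovered for all systems equals a Hardy constant. It is attained, and it is always less than one (Theorem 1).
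2. GCV and SURE can always be improved for all nonzero systems at once. EB with a James–Stein correction can never be improved for some systems without a loss for others (Theorem 2).
3. For a smooth, identifiable family with a fixed number of hyperparameters and effective rank $r\to\infty$, the unavoidable loss is given by an explicit formula up to $o(1/r)$ (Theorem 3).

The link between second order risk and Schrödinger operators is due to Levit (1980, 1985); see also Brown (1971) and Ghosh and Sinha (1981). Lemma 1 is a scale invariant version of it. We also use the method of Blyth (1951) and the IMS localization formula (Cycon et al., 1987). The reduction to coupled oscillators in Theorem 3 is analogous to Bogoliubov's approximation in many-body theory (see Seiringer, 2011).

Section 2 sets up the problem, and Sections 3, 4 and 5 prove the three results. Section 6 gives examples and Section 7 concludes.

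## 2. KERNEL-BASED REGULARIZATION OF FIR MODELS

### 2.1 Problem Statement

Consider the FIR model $y(t)=\sum_{k=1}^n\theta_ku(t-k)+v(t)$, $t=1,\dots,N$, with a deterministic input. Its matrix form is $Y=\Phi\theta+V$. The following holds throughout.

**Assumption 1.** We have $n\ge3$, $V\sim\mathcal N(0,\sigma^2I_N)$, and $\Sigma_N=\Phi^T\Phi/N\to\Sigma\succ0$. The kernel matrices are $P=cK$ with $c>0$ and $K$ in a compact set of positive definite matrices.

Let $\widehat\theta^{\rm LS}$ be the LS estimate and $\widehat\sigma^2=|Y-\Phi\widehat\theta^{\rm LS}|^2/(N-n)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. An estimator $\widehat\theta$, meaning a sequence indexed by $N$, is assessed by its scaled prediction MSE in excess of that of LS:

$$\mathcal E_N=N\sigma^{-4}\big(E|\Phi(\widehat\theta-\theta)|^2-n\sigma^2\big).$$

Put
$$x=\Sigma_N^{1/2}\widehat\theta^{\rm LS},\quad \vartheta=\Sigma_N^{1/2}\theta,\quad \delta=\Sigma_N^{1/2}\widehat\theta,\quad \varepsilon=\sigma^2/N,\quad\widehat\varepsilon=\widehat\sigma^2/N,\quad \nu=\widehat\varepsilon/\varepsilon .$$
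Then $x\sim\mathcal N(\vartheta,\varepsilon I)$ is independent of the LS residuals, and $\mathcal E_N=\varepsilon^{-2}(E|\delta-\vartheta|^2-n\varepsilon)$. We regard $\mathcal E_N$ as a function of $\vartheta$. Our lower bounds allow the estimator to know $\sigma^2$, while our constructions do not use it.

### 2.2 Regularized Least Squares and the Oracle

The regularized estimate is $\widehat\theta^{\rm R}=(\Phi^T\Phi+\widehat\sigma^2P^{-1})^{-1}\Phi^TY$. We allow the limits $c=0$ and $c=\infty$ when tuning. Let $\mathcal A$ be the cone of the matrices $A=\Sigma^{-1/2}P^{-1}\Sigma^{-1/2}$. For fixed $P$,

$$\mathcal E_N(\vartheta)\to W(A,\vartheta)\triangleq|A\vartheta|^2-2\operatorname{Tr}A .$$

This is $\sigma^{-4}W_y$ in the notation of Mu et al. (2018a,b). The oracle's gain over LS is

$$G(\vartheta)=-\min_{A\in\mathcal A}W(A,\vartheta)=\max_{A\in\mathcal A}\frac{(\operatorname{Tr}A)^2}{|A\vartheta|^2}.\tag{1}$$

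On $\mathbb R^n\setminus\{0\}$ it is positive, locally Lipschitz and homogeneous of degree $-2$. Every minimizer in (1) satisfies $|A\vartheta|^2=\operatorname{Tr}A=G(\vartheta)$.

**Definition 1.** For continuous $f$, write $f_N\preceq f$ if $\limsup_N\sup_{\mathcal C}(f_N-f)\le0$ for every compact $\mathcal C\subset\mathbb R^n\setminus\{0\}$.

- A gain $F$ is *attainable* if some estimator has $\mathcal E_N\preceq-F$.
- The *efficiency* of an estimator is the supremum of the $\kappa$ for which $\mathcal E_N\preceq-\kappa G$.
- An estimator with excess $\mathcal E_N'$ *improves by $F$* on one with excess $\mathcal E_N$ if $\mathcal E'_N-\mathcal E_N\preceq-F$.
- An estimator is *asymptotically admissible* if it cannot be improved by any continuous $F\ge0$, $F\not\equiv0$.

Local uniformity excludes superefficiency. Since $\Sigma_N\to\Sigma$, it does not matter whether these statements are made in $\theta$ or in $\vartheta$.

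### 2.3 Kernel Families

Assumption 1 covers the kernels of Chen et al. (2012),

$$\text{TC}:\ P_{kj}=c\alpha^{\max(k,j)},\qquad \text{DC}:\ P_{kj}=c\alpha^{(k+j)/2}\rho^{|k-j|},$$

with $\alpha$ and $\rho$ in compact subsets of $(0,1)$ and $(-1,1)$. It requires neither smoothness nor uniqueness of the best hyperparameter.

## 3. THE ATTAINABLE MEAN SQUARED ERROR

For a vector field $g$, put $\mathcal Rg=|g|^2+2\operatorname{div}g$. Suppose $g$ is $C^1$ off the origin and homogeneous of degree $-1$. Since $n\ge3$, the identity of Stein (1981) applies to $\delta=x+\widehat\varepsilon g(x)$ and gives

$$\mathcal E_N=E\big[\nu^2|g(x)|^2+2\nu\operatorname{div}g(x)\big]\to\mathcal Rg(\vartheta)\tag{2}$$

locally uniformly. A *test function* is a Lipschitz function with compact support in $\mathbb R^n\setminus\{0\}$. If $g$ is any $C^1$ field near the support of a test function $\varphi$, integration by parts gives

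$$4\int|\nabla\varphi|^2+\int(\mathcal Rg)\varphi^2=\int|2\nabla\varphi-g\varphi|^2\ge0.\tag{3}$$

**Lemma 1.** For every estimator and test function,

$$\int\mathcal E_N\varphi^2\ge-4\int|\nabla\varphi|^2.\tag{4}$$

A locally Lipschitz $F$, homogeneous of degree $-2$, is attainable if and only if

$$\int F\varphi^2\le4\int|\nabla\varphi|^2\quad\text{for all test functions }\varphi.\tag{5}$$

In that case there is a positive $C^2$ function $w$, homogeneous of degree $1-n/2$, with $\mathcal R(2\nabla\log w)\le-F$.

**Proof.** Let $\int\varphi^2=1$ and $I(f)=\int|\nabla f|^2/f$. By the identity of Brown (1971), the Bayes risk for the prior $\varphi^2$ is $n\varepsilon-\varepsilon^2I(f)$, where $f$ is the marginal density of $x$. Convexity of $I$ gives $I(f)\le I(\varphi^2)\le4\int|\nabla\varphi|^2$. This proves (4) and the necessity of (5).

Conversely, let $\lambda$ and $\psi>0$ be the principal eigenvalue and eigenfunction of $-4\Delta_{S}+(n-2)^2-F$ on the unit sphere. By elliptic regularity, $\psi\in C^2$. The function $w(x)=|x|^{1-n/2}\psi(x/|x|)$ satisfies

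$$\mathcal R(2\nabla\log w)=4\Delta w/w=-F-\lambda|x|^{-2}.$$

Let $\chi$ be a smooth cutoff equal to one near zero, and put

$$\varphi_\ell=w\,\chi(\ell^{-1}\log|x|).\tag{6}$$

For $g=2\nabla\log w$ and $\varphi=\varphi_\ell$, the integral on the right of (3) is $O(1/\ell)$, while $\int\varphi_\ell^2|x|^{-2}$ grows like $\ell$. Hence (5) forces $\lambda\ge0$, and (2) shows that $F$ is attainable. ■

**Theorem 1.** Under Assumption 1, the largest efficiency of any estimator is

$$\kappa^*=\inf_{\varphi\ne0}\frac{4\int|\nabla\varphi|^2}{\int G\varphi^2},$$

and it is attained. Moreover $0<\kappa^*\le(1-2/n)^2$, with equality if and only if every kernel in the family is a multiple of $\Sigma^{-1}$.

**Proof.** The first assertion is Lemma 1 with $F=\kappa G$. Hardy's inequality states that $(n-2)^2\int\varphi^2|x|^{-2}\le4\int|\nabla\varphi|^2$, and it is sharp among radial functions. It gives $\kappa^*>0$.

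Fix $A\in\mathcal A$ and take $\varphi$ to be a function of $|A^{1/2}x|$. With $e$ uniform on the unit sphere, (1), the sharp Hardy constant and Jensen's inequality give

$$\kappa^*\le\frac{(n-2)^2\,E[e^TAe]}{(\operatorname{Tr}A)^2\,E[1/e^TAe]}\le\frac{(n-2)^2}{n^2}.$$

The last inequality is strict unless $A$ is a multiple of $I$. If every $A$ is such a multiple, then $G=n^2|x|^{-2}$ and equality holds. ■

*Remark 1.* The equality case is attained by the estimator of James and Stein (1961). In general an optimal estimator is $x+2\widehat\varepsilon\nabla\log w(x)$, with $w$ from Lemma 1.

## 4. HYPERPARAMETER ESTIMATION

Let $Q=\Phi P\Phi^T+\widehat\sigma^2I_N$ and $H=\Phi P\Phi^TQ^{-1}$. We evaluate $\widehat\theta^{\rm R}$ at any measurable global minimizer of one of the criteria

$$\begin{aligned}
\text{GCV}:&\quad |Y-HY|^2/(1-\operatorname{Tr}H/N)^2,\\
\text{SURE}:&\quad |Y-HY|^2+2\widehat\sigma^2\operatorname{Tr}H,\\
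\text{EB}_\gamma:&\quad Y^TQ^{-1}Y+\gamma\log\det Q,\qquad\gamma>0.
\end{aligned}$$

The weight $\gamma$ was introduced by Ju et al. (2025), and $\gamma=1$ is ordinary EB. We first need uniform versions of the limits found by Mu et al. (2018a,b) and of the expansion of Ju et al. (2025).

**Lemma 2.** Write any of the three tuned estimators as $\delta=x+\widehat\varepsilon g_N$.

(a) For large $N$, $|g_N|\le C/|x|$. If $N\to\infty$, $\widehat\varepsilon\to0$ and $x\to x_0\ne0$, every limit point of $g_N$ has the form $-Ax_0$. Here $A\in\mathcal A$ minimizes $W(A,x_0)$ for GCV and SURE, and minimizes $x_0^TAx_0-\gamma\log\det A$ for EB$_\gamma$.

(b) Suppose that the family has a $C^3$ parameterization $A(\eta)$ by a scale and a compact set of shapes. Suppose also that $W(A(\cdot),x_0)$ has a unique minimizer, which is interior and has a positive definite Hessian. Let $\eta(x)$ be the minimizer for $x$ near $x_0$, and $g(x)=-A(\eta(x))x$. Then GCV satisfies $\mathcal E_N\to\mathcal Rg$ uniformly near $x_0$.

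**Proof.** Put $A_N=\Sigma_N^{-1/2}P^{-1}\Sigma_N^{-1/2}$ and $B=A_N(I+\widehat\varepsilon A_N)^{-1}$, so that $\delta=x-\widehat\varepsilon Bx$. The condition number of $B$ is at most that of $A_N$, and is therefore bounded.

Let $m=N-n$, $a=\widehat\varepsilon\operatorname{Tr}B\le n$ and $b=\widehat\varepsilon|Bx|^2$. SURE maximizes $2a-b$, and GCV maximizes

$$\frac{(m+a)^2}{m+b}-m=2a-b+\frac{(a-b)^2}{m+b}.\tag{7}$$

For $m\ge n$, comparison with $B=0$ gives $b\le3a$ in both cases. Hence $\|B\|\le C|x|^{-2}$.

EB$_\gamma$ minimizes $x^TBx-\gamma\log\det B$. If $s=\|B\||x|^2>1$, comparison with a member of the family for which $s=1$ gives $s/C\le1+\gamma n\log(Cs)$. So again $\|B\|\le C|x|^{-2}$.

On bounded sets, $B=A_N+O(\widehat\varepsilon)$, and (7) divided by $\widehat\varepsilon$ equals $-W(A_N,x)+O(\widehat\varepsilon)$. Passing to the limit in the inequality that defines a minimizer proves (a).

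In (b), the same error bound holds for the derivatives in $\eta$. By (a) and local strong convexity,
$$\delta=x+\widehat\varepsilon\,\bar g_N(x)+O(\varepsilon^2)$$
for $(x,\nu)$ in a fixed neighborhood of $(x_0,1)$. Here $\bar g_N$ is defined like $g$ with $\Sigma_N$ in place of $\Sigma$, and $\bar g_N\to g$ in $C^1$. The remainder changes $\mathcal E_N$ by $O(\sqrt\varepsilon)$. For $\vartheta$ near $x_0$, the complement of the neighborhood has exponentially small probability, and by (a) its contribution vanishes. Stein's identity, applied after a cutoff, gives (b). ■

**Theorem 2.** Let Assumption 1 hold.

(a) GCV and SURE are asymptotically inadmissible. There are a smooth field $h$, homogeneous of degree $-1$, and a constant $c_0>0$ such that adding $\widehat\varepsilon h(x)$ improves either of them by $c_0G$.

(b) EB$_\gamma$ is asymptotically admissible if and only if $\gamma=1-2/n$.

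**Proof.** By Stein's identity, adding $\widehat\varepsilon h(x)$ changes $\mathcal E_N$ by

$$E\big[\nu^2|h|^2+2\nu\operatorname{div}h+2\nu^2h^Tg_N\big].$$

No derivative of $g_N$ occurs. The integrand is bounded by $C(1+\nu^2)|x|^{-2}$, which is uniformly integrable for $\vartheta$ in compact sets away from zero. Let $A_x$ denote any minimizer in Lemma 2(a). It is then enough to find $h_0$, smooth and of degree $-1$, and $c_1>0$ such that

$$\mathcal Dh_0\triangleq\operatorname{div}h_0-h_0^TA_xx\le-c_1|x|^{-2}\quad\text{for all $x\ne0$ and all $A_x$}.\tag{8}$$

Indeed, a small multiple of $h_0$ will serve as $h$, because $G\le C|x|^{-2}$.

(a) We first locate a direction in which GCV shrinks too much. Let $a_*\le1/n$ be the smallest eigenvalue among the members of $\mathcal A$ with trace one. By (1), the maximum of $G$ on the unit sphere is $a_*^{-2}$. Let it be attained at $e$.

Any trace-one $A$ that attains the maximum in (1) at $e$ has $|Ae|=a_*$, and hence $Ae=a_*e$. The corresponding minimizer of $W$ is $A_e=A/a_*^2$. Thus every minimizer satisfies
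$$e^TA_ee=1/a_*\ge n.$$
Put $s(x)=e^Tx/|x|$. By compactness and homogeneity, there is $s_0\in(0,1)$ such that $x^TA_xx\ge n-1$ whenever $|s|\ge s_0$.

Let $\chi$ be smooth, zero on $[-s_0,s_0]$ and positive elsewhere. Define
$$h_1=\chi(s)\,x/|x|^2,\qquad h_2=-\exp(ks)\nabla s .$$
We have $\operatorname{div}h_1=(n-2)\chi(s)|x|^{-2}$, $|\nabla s|^2=(1-s^2)|x|^{-2}$ and $\Delta s=-(n-1)s|x|^{-2}$. Since $|A_xx|\le C/|x|$,

$$|x|^2\mathcal Dh_1\le-\chi(s),\qquad |x|^2\mathcal Dh_2\le \exp(ks)\big(n+C-k(1-s^2)\big).$$

Fix $s_1\in(s_0,1)$ and take $k$ so large that the second bound is negative for $|s|\le s_1$. The first bound is negative for $|s|\ge s_1$. Hence $h_1$ plus a small positive multiple of $h_2$ satisfies (8).

(b) For EB$_\gamma$, minimization over the scale gives $x^TA_xx=\gamma n$. If $\gamma n\ne n-2$, one of the fields $\pm x/|x|^2$ satisfies (8).

Now let $\gamma n=n-2$, and put
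$$U(x)=\min_{A\in\mathcal A}\big(x^TAx-\gamma\log\det A\big),\qquad w=\exp(-U/4).$$
The function $U$ is locally Lipschitz and $U(tx)=U(x)+2(n-2)\log t$. So $w$ is homogeneous of degree $1-n/2$. Wherever $U$ is differentiable, every minimizer satisfies $-A_xx=g(x)$, where $g=2\nabla\log w$.

Integrate the cross term of $\mathcal E_N$ by parts in $\vartheta$. Lemma 2(a) and dominated convergence give

$$\int\mathcal E_N\varphi^2=\int E\big[\nu^2|g_N|^2\varphi^2-4\nu\varphi\, g_N^T\nabla\varphi\big]d\vartheta\ \to\ \int|g\varphi-2\nabla\varphi|^2-4\int|\nabla\varphi|^2 .$$

Suppose another estimator improves on EB$_\gamma$ by $F\ge0$. Applying (4) to that estimator gives $\int F\varphi^2\le\int|g\varphi-2\nabla\varphi|^2$. For $\varphi=\varphi_\ell$ as in (6), the right side is $O(1/\ell)$. Hence $\int Fw^2=0$ and $F\equiv0$. ■

*Remark 2.* Theorem 2 also holds for the impulse response error $E|\widehat\theta-\theta|^2$. Replace $h$ by $\Sigma_Nh$, and weight the norms in (4) and in the last display by $\Sigma_N^{-1}$ and its limit.

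The next result shows that, among smooth rules, admissibility forces the form of a penalized likelihood. Note that $\vartheta^TA\vartheta$ corresponds to $\theta^TP^{-1}\theta$.

**Proposition 1.** Let $g(x)=-A(\eta(x))x$ be homogeneous of degree $-1$, with $A(\cdot)$ and $\eta(\cdot)$ of class $C^2$. Suppose an asymptotically admissible estimator has $\mathcal E_N\to\mathcal Rg$ locally uniformly. Then, near any point where $\eta(\cdot)$ has a surjective derivative, there is a function $J$ such that $\eta(x)$ is a stationary point of $x^TA(\eta)x+J(\eta)$.

**Proof.** Lemma 1 with $F=-\mathcal Rg$ gives $h=2\nabla\log w$ with $\mathcal Rh\le\mathcal Rg$. Then $\mathcal R((g+h)/2)\le\mathcal Rg-|g-h|^2/4$, so admissibility forces $g=h$. Consequently
$$d\big(x^TA(\eta(x))x+4\log w\big)=\sum_j(x^T\partial_jA\,x)\,d\eta_j .$$
The function on the left is thus locally constant on the fibers of $\eta(\cdot)$. Writing it as $-J(\eta(x))$ gives $x^T\partial_jA\,x+\partial_jJ=0$. ■

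## 5. THE PRICE OF TUNING

### 5.1 Main Result

We now evaluate $\kappa^*$ for a sequence of problems of growing order $n$. In each problem the limit $N\to\infty$ is taken first. Write the cone as
$$A(\eta)=\exp(t)A(0,\beta),\qquad \eta=(t,\beta)\in\Omega=\mathbb R\times\mathcal B,$$
where $p$ is fixed and $\mathcal B\subset\mathbb R^{p-1}$ is a fixed compact box with nonempty interior. For $p=1$ there is no $\beta$. Let $r=\operatorname{Tr}A/\|A\|$ be the effective rank at a fixed point of $\Omega$.

For $A=A(\eta)$ and symmetric matrices $X,X'$, define

$$\langle X,X'\rangle=\frac{\operatorname{Tr}(XA^{-1}X')}{\operatorname{Tr}A},\qquad \|X\|_\eta^2=\langle X,X\rangle,\qquad\mathcal LX=\frac{AX+XA}2 .$$

In an eigenbasis of $A$, with eigenvalues $a_i$, the operator $\mathcal L$ multiplies entry $(i,l)$ by $(a_i+a_l)/2$. It is therefore self-adjoint, with spectrum in $(0,\|A\|]$.

**Assumption 2.** We have $r\to\infty$, and there is $C$ independent of $n$ such that:

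(a) $A$ is $C^3$ for $\beta$ in a fixed neighborhood of $\mathcal B$, and there every partial derivative $X$ of order at most three satisfies $\|XA^{-1}\|\le C$;

(b) $\|A(\eta')-A(\eta)\|_\eta\ge C^{-1}\min(|\eta'-\eta|,1)$ for $\eta,\eta'\in\Omega$.

Define the $p\times p$ matrices

$$M_{jk}=\langle\partial_jA,\partial_kA\rangle,\quad M'_{jk}=\langle\partial_jA,\mathcal L\partial_kA\rangle,\quad (M_\omega)_{jk}=\Big\langle\partial_jA,\frac{\omega^2}{\omega^2+\mathcal L^2}\partial_kA\Big\rangle,$$

and the scale invariant quantities

$$\mathcal P(\eta)=\frac4{\pi\operatorname{Tr}A}\int_0^\infty\log\frac{\det M}{\det M_\omega}\,d\omega,\qquad \mathcal P_{\rm GCV}(\eta)=\frac{4\operatorname{Tr}(M^{-1}M')}{\operatorname{Tr}A}.$$

**Theorem 3.** Under Assumptions 1 and 2, the best efficiency and the efficiency of GCV satisfy

$$\kappa^*=1-\max_{\eta\in\Omega}\mathcal P(\eta)+o(1/r),\tag{9}$$

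$$\kappa_{\rm GCV}\le1-\max_{\eta\in\Omega}\mathcal P_{\rm GCV}(\eta)+o(1/r).\tag{10}$$

Moreover,
$$\tfrac12\mathcal P_{\rm GCV}\le\mathcal P\le\mathcal P_{\rm GCV}\le4p\|A\|/\operatorname{Tr}A,\tag{11}$$
and $\mathcal P=\mathcal P_{\rm GCV}$ if and only if $\mathcal L$ maps the span of the $\partial_jA$ into itself.

The proof is completed in Section 5.4. It rests on the fact that the oracle can be beaten locally, except near systems that look like draws from one of the kernel priors.

### 5.2 Typical Systems

We shall use the following identity. If $\Gamma$ and $\Gamma^2-ZZ^T$ are positive semidefinite, then

$$\operatorname{Tr}\Gamma-\operatorname{Tr}(\Gamma^2-ZZ^T)^{1/2}=-\frac1\pi\int_0^\infty\log\det\big(I-Z^T(\omega^2+\Gamma^2)^{-1}Z\big)d\omega.\tag{12}$$

It follows from $\int_0^\infty\log(1+a^2/\omega^2)d\omega=\pi a$, applied to the eigenvalues, and Sylvester's determinant identity.

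From now on limits are in $n$, and we pass to subsequences freely. By Assumption 2(a) and Gronwall's inequality, $\|A(\eta')A(\eta)^{-1}\|$ is bounded on bounded sets. Hence $|A(\eta)x|$, $\|A(\eta)\|$ and $\operatorname{Tr}A(\eta)$ vary by bounded factors on such sets. We rescale so that $\|A(\eta)\|\asymp1$ and $\operatorname{Tr}A(\eta)\asymp r$ there.

Take a bounded sequence $\eta_n\in\Omega$. Unless an argument is shown, $A$, its derivatives, $\mathcal L$ and $\langle\cdot,\cdot\rangle$ are evaluated at $\eta_n$. Put $T=\operatorname{Tr}A$. Both $M$ and $M^{-1}$ are bounded, so we may take derivatives in linear coordinates for which $M=I$.

The $p\times p$ matrix measures defined by $\int f\,d\mu_{n,jk}=\langle\partial_jA,f(\mathcal L)\partial_kA\rangle$ have mass $I$ and support in a fixed interval $[0,C]$. Let $\mu$ be a weak limit. Then

$$T\mathcal P(\eta_n)\to\mathcal P_\infty\triangleq-\frac4\pi\int_0^\infty\log\det\Big(\int\frac{\omega^2}{\omega^2+a^2}\,d\mu(a)\Big)d\omega,\tag{13}$$

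since the integrands are dominated by $p\log(1+C^2/\omega^2)$. For an $\mathbb R^p$-valued polynomial $f$, put $X_f=\sum_jf_j(\mathcal L)\partial_jA$. Then $\langle X_f,\mathcal L^iX_{\tilde f}\rangle\to\int a^if^Td\mu\,\tilde f$.

Let $\mathcal X$ be the countable list of sequences $A$, $\mathcal L^i\partial_jA$ ($i\ge0$), $\partial_j\partial_kA$, and $A(\eta)$ for $\eta$ in a countable dense subset of $\Omega$. Each $X\in\mathcal X$ has $\|XA^{-1}\|=O(1)$. We call a sequence $x=x_n$ *typical for $\eta_n$* if

$$(Xx)^T(X'x)/T-\langle X,X'\rangle\to0\quad\text{for all }X,X'\in\mathcal X.\tag{14}$$

Note that $\langle A,X\rangle=\operatorname{Tr}X/T$.

Let $x$ be typical. Then $|Ax|^2\sim T$, so $G(x)\asymp r$ and the minimizers of $W(A(\cdot),x)$ are bounded. By (14) and equicontinuity,

$$W(A(\eta),x)/T=\|A(\eta)-A\|_{\eta_n}^2-1+o(1)$$

uniformly on bounded subsets of $\Omega$. Thus $G(x)\sim T$, and by Assumption 2(b) all minimizers are within $o(1)$ of $\eta_n$.

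At $\eta_n$, the gradient of $W$ in $\eta$ is $o(T)$ and its Hessian is $2T(I+o(1))$, again by (14). Its third derivatives are $O(T)$ nearby. So $W$ is strongly convex on a ball of fixed radius about $\eta_n$, which may extend beyond $\Omega$. It has a unique critical point $\eta(x)=\eta_n+o(1)$ in that ball, depending smoothly on $x$, and

$$W(A(\eta(x)),x)\le-G(x).\tag{15}$$

We now add a correction to the GCV field $-A(\eta(x))x$. Fix a degree $q$. Let $f_1,\dots,f_d$ be an orthonormal basis in $L^2(\mu)$ of the polynomials of degree at most $q$, modulo null vectors, starting with the $p$ constant unit vectors. Let $L_{kl}=\int af_k^Td\mu\,f_l$, and let $\Pi$ project $\mathbb R^d$ on its first $p$ coordinates.

Put $X_k=\partial_kA(\eta(x))$ for $k\le p$ and $X_k=X_{f_k}$ for $k>p$. For a fixed $d\times d$ matrix $R$, define

$$\zeta_k=\frac{(A(\eta(x))x)^TX_kx-\operatorname{Tr}X_k}{T},\qquad b=(R-I)\zeta,$$
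$$B=A(\eta(x))+\sum_kb_kX_k,\qquad g(x)=-Bx .$$

**Lemma 3.** Along every typical sequence,

$$\mathcal Rg=W(A(\eta(x)),x)+T\big(|R\zeta|^2-|\zeta|^2+o(|\zeta|^2)\big)+4\operatorname{Tr}\big(L-(I-\Pi)LR\big)+o(1).$$

**Proof.** Stationarity of $\eta(x)$ means that $\zeta_k=0$ identically for $k\le p$. By (14), $\zeta=o(1)$ and $(X_kx)^TX_lx/T\to\delta_{kl}$. Expanding the square gives

$$|Bx|^2-2\operatorname{Tr}B=W(A(\eta(x)),x)+T\big(2b^T\zeta+(1+o(1))|b|^2\big),$$

and $2b^T\zeta+|b|^2=|R\zeta|^2-|\zeta|^2$.

Put $v_k=2(\mathcal LX_{f_k})x/T$, so that $|v_k|=O(T^{-1/2})$. Differentiating the stationarity equations, and then the remaining $\zeta_k$, gives

$$\nabla\eta_j=-v_j+o(T^{-1/2})\quad(j\le p),\qquad\nabla\zeta_k=v_k+o(T^{-1/2})\quad(k>p).$$

For the second formula we used $\partial\zeta_k/\partial\eta_j=(X_jx)^TX_kx/T=o(1)$. Also $|X_kx|=O(\sqrt T)$, and $(X_kx)^Tv_l\to2L_{kl}$ by (14). The dependence of $X_1,\dots,X_p$ on $x$ contributes $O(|b|)=o(1)$ to the divergence. Therefore

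$$\operatorname{div}(Bx)=\operatorname{Tr}B-2\operatorname{Tr}(\Pi L)+2\operatorname{Tr}\big((I-\Pi)L(R-I)\big)+o(1).$$

Substituting into $\mathcal Rg=|Bx|^2-2\operatorname{div}(Bx)$ proves the lemma. ■

The infimum of the trace term over $\|R\|<1$ is $4(\operatorname{Tr}L-\|(I-\Pi)L\|_*)$, where $\|\cdot\|_*$ is the nuclear norm. Apply (12) with $\Gamma=L$ and with $Z$ the first $p$ columns of $L$. The leading $p\times p$ block of $L^i$ equals $\int a^id\mu$ for $i\le q$. By polynomial approximation and the domination used in (13), the infimum tends to $\mathcal P_\infty$ as $q\to\infty$.

For $\|R\|<1$, the middle term in Lemma 3 is eventually nonpositive. In view of (15), for each $\tau>0$ we can thus fix $q$ and $R$ so that

$$\mathcal Rg\le-G+\mathcal P_\infty+\tau+o(1)\quad\text{along every typical sequence.}\tag{16}$$

### 5.3 From Typical Systems to All Systems

**Proposition 2.** Let $\varpi=\varpi_n$ be locally Lipschitz and homogeneous of degree zero, with $|\varpi|\le C/r$, and let $\iota>0$. Suppose that
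$$\varpi(x_n)\ge\mathcal P(\eta_n)+\iota/r-o(1/r)$$
whenever, along a subsequence, $\eta_n$ is bounded and $x_n$ is typical for $\eta_n$. Then $(1-\varpi)G$ is attainable for all large $n$.

**Proof.** We use the following localization. Suppose $4\int|\nabla\varphi|^2<\int F\varphi^2$, $f$ is locally Lipschitz, and $\tau>0$. Then there is a test function $\widetilde\varphi$ whose support lies in that of $\varphi$, such that $f$ oscillates by at most $\tau$ on it and

$$4\int|\nabla\widetilde\varphi|^2<\int\big(F+4\pi^2\tau^{-2}|\nabla f|^2\big)\widetilde\varphi^2.\tag{17}$$

To see this, let $\chi_k(s)=\cos\pi(s/\tau-k/2)$ for $|s/\tau-k/2|\le1/2$, and zero otherwise. The functions $\varphi_k=\chi_k(f)\varphi$, $k\in\mathbb Z$, satisfy $\sum\varphi_k^2=\varphi^2$ and $\sum|\nabla\varphi_k|^2=|\nabla\varphi|^2+\pi^2\tau^{-2}|\nabla f|^2\varphi^2$. So one of them satisfies (17).

Suppose the proposition fails along a subsequence. By Lemma 1 there are test functions with $4\int|\nabla\varphi|^2<\int(1-\varpi)G\varphi^2$. We localize in three stages.

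*Scale.* By (1), $|\nabla\log G|^2\le CG/r^2$ almost everywhere. Apply (17) with $f=\log G$ and $\tau=1$, and dilate $\varphi$ so that $r\le G\le3r$ on its support. The added term is $O(1/r)$. On the support, $|A(\eta)x|^2\asymp r$ for bounded $\eta$, and all minimizers of $W$ lie in a fixed bounded set.

*Hyperparameter.* For each $\eta$ in the countable dense set, $f=W(A(\eta),x)/r$ has $|\nabla f|^2=O(1/r)$ on the support. Apply (17) successively to the first $k_n$ of these functions with $\tau=1/k_n$. If $k_n\to\infty$ slowly enough, the added terms total $o(1)$. Let $\eta_n$ be a minimizer at one point of the new support. By equicontinuity in $\eta$,

$$W(A,x)=-G(x)+o(r)\quad\text{uniformly on the support.}\tag{18}$$

*Quadratic statistics.* The functions on the left of (14) also have squared gradients $O(1/r)$. Localize them in the same way, so that each is constant up to $o(1)$ on the support. We are left with

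$$4\int|\nabla\varphi|^2<\int\big((1-\varpi)G+o(1)\big)\varphi^2.\tag{19}$$

Suppose that, along a subsequence, one of these functions stays away from zero. Let $X,X'$ be its pair and $U=A^{-1}XX'A^{-1}$, which is bounded. For a constant $s$, the linear field $g=-(I+sU)Ax$ satisfies

$$\mathcal Rg=W(A,x)+2s\big((Xx)^TX'x-T\langle X,X'\rangle\big)+s^2|UAx|^2 .$$

For a small fixed $s$ of the appropriate sign, (18) gives $\mathcal Rg\le-G-c_1r$ on the support, with $c_1>0$. By (3) this contradicts (19), because $\varpi G=O(1)$.

Hence every sequence of points from the supports is typical. Since $G\sim T\asymp r$ there, the hypothesis and (13) give $(1-\varpi)G\le G-\mathcal P_\infty-c_2$ on the support, for some $c_2>0$ and all large $n$. Now (3) and (16) with $\tau=c_2/2$ contradict (19). ■

### 5.4 Proof of Theorem 3

*Attainability.* Proposition 2 with the constant $\varpi=\max\mathcal P+\iota/r$, for arbitrary $\iota>0$, gives "$\ge$" in (9). The required bound $\mathcal P=O(1/r)$ is part of (11), proved below.

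*Impossibility.* Choose a bounded sequence $\eta_n$ within $O(r^{-1/4})$ of a maximizer of $\mathcal P$, and at least $r^{-1/4}$ from the boundary of $\Omega$. By Assumption 2(a), each moment $\langle\partial_jA,\mathcal L^i\partial_kA\rangle$ is locally Lipschitz in $\eta$, uniformly in $n$. The displacement therefore does not change $\mu$, and $T\max\mathcal P\to\mathcal P_\infty$. If $\mathcal P_\infty=0$, Theorem 1 suffices, so assume $\mathcal P_\infty>0$.

Let $x\sim\mathcal N(0,A^{-1})$, with density $p_A$. Each expression in (14) has mean zero and variance $O(\operatorname{Tr}A^2/T^2)=O(1/T)$. So (14) holds in mean square. Put

$$z(X)=\big((Ax)^TXx-\operatorname{Tr}X\big)/\sqrt T .$$

For $X=X_f$, this is a centered quadratic form in a standard normal vector. Its matrix is $A^{-1/2}(\mathcal LX)A^{-1/2}/\sqrt T$, of norm $O(T^{-1/2})$. Such variables are asymptotically jointly normal, and their covariances are $2\langle X,\mathcal LX'\rangle$.

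This time let $f_1,\dots,f_d$ be an orthonormal basis of the polynomials of degree at most $q$ for the measure $a\,d\mu(a)$. Define

$$\xi_k=z(X_{f_k})/\sqrt2,\qquad\Gamma_{kl}=\int a^2f_k^Td\mu\,f_l,$$

and let $D$ be the $d\times p$ matrix with rows $\int af_k^Td\mu$. Then $\xi$ is asymptotically standard normal, $\nabla\xi_k^T\nabla\xi_l\to2\Gamma_{kl}$ in mean square, and

$$s\triangleq\big(z(\partial_jA)\big)_{j\le p}=\sqrt2D^T\xi+o_P(1).$$

The matrix $\Gamma$ is positive definite. By Bessel's inequality in $L^2(\mu)$, $\Gamma-DD^T$ is positive semidefinite.

With probability tending to one, the point $\eta_n-s/\sqrt T$ lies in $\Omega$. A Taylor expansion of $W$ at this point gives

$$G(x)+W(A,x)\ge|s|^2-o_P(1).\tag{20}$$

The left side is always nonnegative.

Take $\psi\in C_c^\infty(\mathbb R^d)$ with $E\psi(\xi_0)^2=1$, where $\xi_0$ is standard normal. Put $\varphi=\sqrt{p_A}\,\psi(\xi)$. This function may be used in Theorem 1, since test functions are dense in $H^1(\mathbb R^n)$ and Hardy's inequality holds. By (3) with $g=-Ax$,

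$$4\int|\nabla\varphi|^2+\int W(A,x)\varphi^2=4E|\nabla_x\psi(\xi)|^2\to8E\big[\nabla\psi^T\Gamma\nabla\psi\big](\xi_0).$$

In particular $4\int|\nabla\varphi|^2\sim T$. By (20) and Fatou's lemma,

$$\limsup\Big(4\int|\nabla\varphi|^2-\int G\varphi^2\Big)\le\mathcal Q(\psi)\triangleq E\big[8\nabla\psi^T\Gamma\nabla\psi-2|D^T\xi_0|^2\psi^2\big].$$

Hence $\kappa^*\le1+(\mathcal Q(\psi)+o(1))/T$.

Multiplying $\psi$ by the square root of the standard normal density turns $\mathcal Q$ into the quadratic form of the harmonic oscillator

$$-8\operatorname{div}(\Gamma\nabla)+2\xi^T(\Gamma-DD^T)\xi-4\operatorname{Tr}\Gamma .$$

After the change of variables $\xi=\Gamma^{1/2}\xi'$ and a rotation, it separates into one-dimensional oscillators. Using (12) with $Z=\Gamma^{1/2}D$, the bottom of its spectrum is

$$\begin{aligned}\inf_\psi\mathcal Q&=4\operatorname{Tr}(\Gamma^2-ZZ^T)^{1/2}-4\operatorname{Tr}\Gamma\\&=\frac4\pi\int_0^\infty\log\det\big(I-D^T\Gamma(\omega^2+\Gamma^2)^{-1}D\big)d\omega .\end{aligned}$$

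We have $D^T\Gamma^iD=\int a^{i+1}d\mu$ for $i\le q$. As $q\to\infty$, the matrix inside the determinant therefore tends to $\int\omega^2(\omega^2+a^2)^{-1}d\mu$. The integrand is nonpositive, so Fatou's lemma gives $\limsup_q\inf_\psi\mathcal Q\le-\mathcal P_\infty$. This proves "$\le$" in (9).

*GCV.* Choose $\eta_n$ in the same way near a maximizer of $\mathcal P_{\rm GCV}$. The Gaussian calculation and a diagonal argument supply a deterministic typical sequence with $s=O(1)$. For it, $\eta(x)=\eta_n+O(T^{-1/2})$ is interior, and is the unique and nondegenerate minimizer. Lemma 2(b) and Lemma 3 with $R=I$ give

$$\lim_{N\to\infty}\mathcal E_N(x)=-G(x)+T\max\mathcal P_{\rm GCV}+o(1).$$

Since $G(x)\sim T$, this proves (10).

*Comparison.* Let $\Pi$ now be the orthogonal projection on the span of the $\partial_jA$. By (12) and the definitions,

$$\mathcal P\operatorname{Tr}A=4\big(\operatorname{Tr}\mathcal L-\|(I-\Pi)\mathcal L\|_*\big),\qquad\mathcal P_{\rm GCV}\operatorname{Tr}A=4\operatorname{Tr}(\Pi\mathcal L)\le4p\|A\| .$$

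Now (11) follows from

$$\operatorname{Tr}((I-\Pi)\mathcal L)\le\|(I-\Pi)\mathcal L\|_*\le\tfrac12\big(\|(I-\Pi)\mathcal L^{1/2}\|_F^2+\|\mathcal L^{1/2}\|_F^2\big).$$

The first inequality is an equality exactly when $(I-\Pi)\mathcal L$ is self-adjoint and positive semidefinite, that is, when $\Pi$ and $\mathcal L$ commute. ■

## 6. EXAMPLES

### 6.1 Tuning the Scale

When $p=1$, conditions (a) and (b) of Assumption 2 hold for every kernel and input. Let $a_i$ be the eigenvalues of $A$, and put $r_2=(\operatorname{Tr}A)^2/\operatorname{Tr}A^2\ge r$.

**Corollary 1.** Let Assumption 1 hold and let only the scale be tuned. Then $\kappa_{\rm GCV}=1-4/r$. If $r\to\infty$, then $\kappa^*=1-\mathcal P+o(1/r)$, where

$$\mathcal P=\frac{4}{\pi\sum_ia_i}\int_0^\infty\log\frac{\sum_ia_i}{\sum_ia_i\omega^2/(\omega^2+a_i^2)}\,d\omega\ \in\ \Big[\frac2{r_2},\frac4{r_2}\Big].$$

Moreover, for each $\iota>0$ and all large $r$, some estimator improves on GCV by $(4/r_2-\mathcal P-\iota/r)G$.

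**Proof.** Lemma 2(b) applies everywhere with $g=-(\operatorname{Tr}A)Ax/|Ax|^2$. Differentiation gives

$$\mathcal Rg=-(1-4m(x))G,\qquad m(x)=\frac{x^TA^3x}{|Ax|^2\operatorname{Tr}A}.$$

The maximum of $m$ is $1/r$, which gives $\kappa_{\rm GCV}$. The second assertion is Theorem 3, since $\mathcal P_{\rm GCV}=4/r_2$. Along typical sequences $m=1/r_2+o(1/r)$. Proposition 2 with $\varpi=4m-4/r_2+\mathcal P+\iota/r$ gives the last assertion. ■

*Remark 3.* Give the points $a_i/\|A\|$ the weights $a_i/\operatorname{Tr}A$. If these distributions converge to a limit other than a point mass, the strict Jensen inequality shows that $4/r_2-\mathcal P\asymp1/r$. The uniform improvement then has the same order as GCV's largest relative shortfall.

*Remark 4.* Another smooth, scale equivariant choice of the scale cannot reduce the loss $4/r$ to first order. Let $g=-\lambda(x)Ax$, with $\lambda\ge0$ of class $C^1$ and degree $-2$. At a top unit eigenvector,
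$$\mathcal Rg=\lambda^2\|A\|^2-2\lambda(\operatorname{Tr}A-2\|A\|)\ge-(1-2/r)_+^2\,G.$$
The construction of Section 5.2 avoids this limit by leaving the kernel family.

### 6.2 The TC Kernel

Let $\Sigma=I$ and let $\alpha$ be given. Up to scale,
$$\theta^TA\theta=\sum_{l<n}\alpha^{n-1-l}(\theta_l-\theta_{l+1})^2+(\alpha^{-1}-1)\theta_n^2 .$$
Let $\alpha\to1$ with $n(1-\alpha)\to\infty$. Summing the entries gives $\operatorname{Tr}A\sim2/(1-\alpha)$ and $\operatorname{Tr}A^2\sim3/(1-\alpha)$. Also $\|A\|\to4$: the row sums give the upper bound, and alternating vectors on the last coordinates give the lower bound.

By Corollary 1, to first order in $1-\alpha$, GCV loses the fraction $8(1-\alpha)$ of the oracle's gain in the worst case. The unavoidable loss is between $\tfrac32(1-\alpha)$ and $3(1-\alpha)$.

Theorems 1 and 2 also apply when $\alpha$ is tuned. We do not claim (9) for that family, because Assumption 2(a) can fail for it.

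### 6.3 The DC Kernel

Tune all three hyperparameters, with $\alpha=\exp(-\beta/n)$, $\beta\in[\beta_0,\beta_1]\subset(0,\infty)$ and $|\rho|\le\rho_0<1$. The model order is then proportional to the time constant. Suppose the condition number of $\Sigma$ is bounded.

The matrix $P^{-1}$ is tridiagonal, with bounded condition number and bounded relative derivatives. So Assumption 2(a) holds and $r\asymp n$. Apart from the two corners, its diagonal and off-diagonal entries are
$$(1+\rho^2)\exp(t+\beta k/n)\qquad\text{and}\qquad-\rho\exp\big(t+\beta(k+\tfrac12)/n\big).$$
The logarithms of the diagonal entries determine $\beta$ and $t+\log(1+\rho^2)$. The ratios of the entries then determine $\rho/(1+\rho^2)$. For bounded $t$ these recoveries are Lipschitz in the root mean square of the entries, which gives Assumption 2(b).

Thus Theorem 3 applies. Since $A$ is well conditioned, (11) gives $\mathcal P\asymp1/n$, and therefore $1-\kappa^*\sim\max_\eta\mathcal P(\eta)$.

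## 7. CONCLUSION

Convergence to the best fixed hyperparameter does not make the tuned model optimal. Under Assumption 1, the oracle's MSE is unattainable and GCV and SURE are asymptotically inadmissible, while EB with the factor $1-2/n$ is asymptotically admissible. Admissibility does not mean that this EB estimator is better than GCV for every system. The best fraction of the oracle's gain that can be guaranteed is a Hardy constant, given by (9) under Assumption 2. These results concern Gaussian noise and take $N\to\infty$ before $n$ grows. The joint limit is not treated here.
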